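# First-Rescue Reduction and Minimax-Rate Inference for No-Rescue Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean outcome without rescue medication is not point identified when rescue is certain at some patient histories. Tamano (2026) characterized its identified set under a deterministic rescue rule, and bounded the error of confidence intervals for a fixed number of strata under local feasibility conditions. We remove these three restrictions, keeping bounded outcomes, baseline ignorability and temporal consistency. (i) The representation and attainability theorem extends to arbitrary rescue mechanisms, including selection into non-rescue. (ii) Consider any nonempty stratum-average class with $M$ strata, a sample of size $n$, and known bounded sampling weights. We construct a finite-sample confidence interval for the whole sharp set with endpoint error of order $\rho/\sqrt{\sigma+\rho}$, where $\sigma\ge0$ is the unknown budget slack. Here $\rho$ has order $\sqrt{M/(n\log M)}$ in general, and $n^{-1/2}+M/(n\log M)$ when the effect limits restrict only signs. The constants depend only on the confidence level, the weight bound, and the number and conditioning of the calibration equations. (iii) Both rates are minimax for the least favorable specification, for all $n$, all $M\ge2$ and every slack level in $[0,1/8]$.

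## 1 Introduction

Many protocols require rescue medication once a patient's condition passes a threshold. The outcome that such a patient would have had without rescue is never observed, so the mean no-rescue outcome can only be bounded unless an extrapolation is chosen.

The closest work to ours is Tamano (2026). Its Theorem 3.1 shows that, under a deterministic and absorbing rule, the compatible no-rescue means are parameterized exactly by the effects of withholding rescue at first crossing. Restrictions on averages of these effects over $M$ strata, called cells, then give a convex program. Projecting a confidence region through the program covers the sharp interval.

That analysis leaves three gaps. Departures from the rule, with selection into non-rescue, are listed as needing a new attainability argument. The endpoint-error bound in its Proposition 5.1 needs positive budget slack $\sigma$ and interior calibration margins, and has a constant of order $1/\sigma$. Finally, $M$ is fixed, and the rate in its Lemma A.7 equals $\sqrt{M/n}+M/n$ up to constants for equal cells. No minimax lower bound is given.

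Selection at supported decisions can be described by selection-bias functions (Robins et al., 2000) or density-ratio restrictions (Tan, 2025). We use functions of the first kind where non-rescue is possible, and combine them with rescue effects where it is not.

Our interval is a level set of an estimated criterion, as in Chernozhukov et al. (2007). Voronin (2025) and Budanova and Mbakop (2026) treat estimated linear programs without Slater's condition. Ji et al. (2023) use duality to obtain covariate-assisted bounds that are valid whatever the quality of the outcome regression, and tight when it is consistent. Our program has a quadratic constraint, and it may have so many cells that the cell means cannot be estimated consistently.

Logarithmic gains over plug-in estimation are known for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; Valiant and Valiant, 2011). In particular, Jiao et al. (2018) obtain the rate $\sqrt{M/(n\log n)}$ for the $L_1$ distance when $\log n\asymp\log M$. With a common effect limit and no other constraint, our sharp width is essentially such a distance, and the rate in that special case is theirs. Han and Shiragur (2020) give Poisson polynomial approximations of general Lipschitz functions. Our lower bounds follow the moment-matching method of this literature, and the sign-restricted case is modeled on support-size estimation (Wu and Yang, 2019).

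In this paper we close the three gaps. First, we prove representation and attainability for arbitrary rescue mechanisms. Second, we describe the sharp interval by a dual criterion whose dimension does not depend on $M$, and prove a global error bound that needs only a nonempty class. Third, for known bounded sampling weights, we determine the worst-case minimax endpoint error jointly in $n$, $M$ and $\sigma\le1/8$. One interval attains it without knowledge of $\sigma$. For the reference model of Tamano (2026), root-$n$ inference is possible exactly when $M=O(\sqrt n\log n)$, and uniform consistency exactly when $M=o(n\log n)$.

Section 2 sets up the problem. Sections 3 and 4 give the structural and computational results, Section 5 treats inference, and Section 6 discusses limitations. All proofs are in Appendix A.

## 2 Problem setup

This section states the causal assumptions and defines the sensitivity parameters.

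### 2.1 Observed data and assumptions

A record $O=(W,A,L_1,D_1,\ldots,L_K,D_K,Y)$ has law $P$ on a product of nonempty standard Borel spaces. It contains baseline covariates $W$, a binary treatment $A$, visit states $L_k$, rescue indicators $D_k$, and an outcome scaled to $[0,1]$. The history before decision $k$ is $X_k=(W,A,\bar L_k,\bar D_{k-1})$. The time of first actual rescue is $T=\min\{k:D_k=1\}$, with $T=K+1$ if there is none. No rule links $D_k$ to $X_k$.

Let $O^a$ be the record under treatment $a$. Let $\bar L_K^{a,\mathrm{nr}}$ and $Y^{a,\mathrm{nr}}\in[0,1]$ be the states and outcome when rescue is also withheld throughout. The following assumptions are those of Tamano (2026), with $T$ as just defined.

**Assumption 2.1 (Baseline identification).** We have $O=O^A$. All potential variables are jointly independent of $A$ given $W$, and $P(A=a\mid W)>0$ almost surely for $a=0,1$.

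**Assumption 2.2 (Temporal consistency).** We have $\bar L_k^{a,\mathrm{nr}}=\bar L_k^a$ on $\{T^a\ge k\}$, and $Y^{a,\mathrm{nr}}=Y^a$ on $\{T^a>K\}$.

Write $\mathcal P(P)$ for the full-data laws that satisfy both assumptions and have observed margin $P$. The law $P_a$ of $O^a$ is identified by the weight $\omega_a=\mathbf 1(A=a)/P(A=a\mid W)$. We write $\mathbb E_a$ for expectation under $P_a$ or a full-data extension of it. The target is $\theta_a=\mathbb E[Y^{a,\mathrm{nr}}]$.

### 2.2 First-rescue effects

Fix an arm and define the observed functions
$$e_k(x)=P_a(T>k\mid X_k=x,T\ge k),\qquad q_k(x)=\mathbb E_a[Y\mid X_k=x,T=k].$$
Let $m_k(x)$, $v_k(x)$ and $y_k(x)$ be the means of $Y^{a,\mathrm{nr}}$ given $X_k=x$ and, respectively, $T\ge k$, $T>k$ and $T=k$.

The analyst declares measurable sets $B_k\supseteq\{e_k=0\}$ of histories at which the rescued course serves as the reference. Almost everywhere on $\{T=k\}$, put
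$$\tau_k=y_k-q_k\ \text{ on }B_k,\qquad \tau_k=y_k-v_k\ \text{ off }B_k.$$
On $B_k$, this is the effect of withholding rescue. Off $B_k$, it measures selection between rescued and non-rescued patients, and it vanishes under sequential exchangeability.

## 3 Structural reduction

This section characterizes the attainable sequences $\tau=(\tau_1,\ldots,\tau_K)$ and the means that they imply.

Given measurable $\tau_k$ with values in $[-1,1]$, the observed law defines the backward recursion
$$
\begin{aligned}
v_k(x)&=\mathbb E_a[m_{k+1}(X_{k+1})\mid X_k=x,T>k],\\
y_k&=\tau_k+q_k\mathbf 1_{B_k}+v_k\mathbf 1_{B_k^c},\\
m_k&=e_kv_k+(1-e_k)y_k.
\end{aligned}\tag{3.1}
$$
Here $m_{K+1}(X_{K+1})$ means $Y$, and terms with a zero coefficient are omitted. Call $\tau$ *compatible* if the recursion gives $0\le y_k\le1$ almost everywhere on $\{T=k\}$ for every $k$.

Set $w_0=1$, and on $\{T>k\}$ set $w_k=\prod_{i\le k:\,X_i\notin B_i}e_i(X_i)^{-1}$. Define
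$$w=w_K\mathbf 1(T>K)+\sum_{k=1}^K w_{k-1}\mathbf 1(T=k,\,X_k\in B_k).$$

**Theorem 3.1 (First-rescue representation and attainability).** Suppose Assumptions 2.1 and 2.2 hold.

(i) Every law in $\mathcal P(P)$ has a compatible $\tau$, and (3.1) determines its conditional means almost everywhere. Moreover, $\mathbb E_a[w]=1$ and
$$\theta_a=\mathbb E_a[wY]+\sum_{k=1}^K\mathbb E_a[w_{k-1}\tau_k(X_k)\mathbf 1(T=k)].\tag{3.2}$$

(ii) Any compatible sequences for the two arms are realized by a single law in $\mathcal P(P)$. The law can be chosen so that, at almost every at-risk history $x\notin B_k$ with $\tau_k(x)=0$, the decision $D_k$ is conditionally independent of the entire no-rescue trajectory.

Appendix A.1 contains the proof. Under a deterministic rule, take $B_k$ to be the triggering histories. Then $e_k=1$ off $B_k$ and $w=1$, and we recover Theorem 3.1 of Tamano (2026). Taking $B_k$ to contain all histories also gives $w=1$, and yields the decomposition at first actual rescue anticipated in that paper. Intermediate choices give the hybrid analysis left open there. Non-rescued crossers stand in for rescued ones, up to the declared selection, even when a later decision has no support.

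## 4 Computational reduction

This section introduces the cell-average restrictions and replaces their $M$-variable program by a low-dimensional criterion.

### 4.1 Cell-average model

Let $Q$ be the law with density $w$ relative to $P_a$. Partition the pairs $(k,x)$ with $x\in B_k$ into $M$ prespecified cells. Let $J$ be the cell of $(T,X_T)$ when $T\le K$ and $X_T\in B_T$, and let $J=0$ otherwise. Define
$$\mu=\mathbb E_Q[Y],\quad p_j=Q(J=j),\quad b_j=\mathbb E_Q[Y\mathbf 1(J=j)]\qquad(0\le j\le M),$$
and $t_j=\mathbb E_Q[\tau_T(X_T)\mathbf 1(J=j)]$ for $j\ge1$.

**Assumption 4.1 (Cell-average model).** Fix $c,l,u\in[-1,1]^M$ with $l\le u$, together with $H\in\mathbb R^{r\times M}$, $d\in\mathbb R^r$ and $G\ge0$. The declared class consists of the laws in $\mathcal P(P)$ with $\tau_k=0$ off $B_k$ and
$$l_jp_j\le t_j\le u_jp_j,\qquad Ht=d,\qquad F(t):=\sum_{j\ge1:\,p_j>0}\frac{(t_j-c_jp_j)^2}{p_j}\le G.$$

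These are the effect limits, calibration and budget of Tamano (2026). The condition off $B_k$ is vacuous in both cases with $w=1$ described above. The limits have *sign type* if every $l_j$ and $u_j$ lies in $\{-1,0,1\}$.

Two uncalibrated models from that paper serve as examples, both with $c=l=0$. The *signed budget* has $u=1$ and $G=\Gamma^2$, and is of sign type. It is the reference model there, with $\Gamma=0.2$. The *$\delta$-box* has $u=\delta$ and an inactive budget, which we code as $G=1$.

Put
$$\mathcal K=\prod_{j=1}^M\bigl[\max(l_jp_j,-b_j),\ \min(u_jp_j,p_j-b_j)\bigr],$$
$$\mathcal T=\{t\in\mathcal K:Ht=d,\ F(t)\le G\},\qquad \mathcal I=\Bigl\{\mu+\sum_jt_j:t\in\mathcal T\Bigr\}.$$
When $\mathcal T\neq\varnothing$, define the budget slack and its modulus by
$$\sigma=\min\Bigl\{1,\ G-\min_{t\in\mathcal K,\,Ht=d}F(t)\Bigr\},\qquad \psi_\sigma(x)=\frac{x}{\sqrt{\sigma+x}},\qquad\psi_\sigma(0)=0.$$
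The function $\psi_\sigma$ is increasing, and $\psi_\sigma(Cx)\le C\psi_\sigma(x)$ for $C\ge1$.

Rescale $(H,d)$ so that each column satisfies $\|H_j\|_1\le1$. Let $\kappa\ge1$ be the least number such that $\|v\|_1\le\kappa\|Hv\|_1$ whenever the columns on the support of $v$ are linearly independent. This constant, of the type introduced by Hoffman (1952), is finite and depends only on $H$. It equals one without calibration and for calibration of disjoint group totals.

### 4.2 Dual criterion

Let $\vartheta=(s,\nu,\lambda)$ range over $\Theta=[-1,1]\times[-1,1]^r\times[0,1]$. Write $[\cdot]_j$ for projection onto $[l_j,u_j]$. For $q\in[0,1]$, set $f_0(q;\vartheta)=sq$ and, for $j\ge1$,
$$f_j(q;\vartheta)=sq+\max_{[-q]_j\le y\le[1-q]_j}\bigl\{(s+\nu^\top H_j)y-\lambda(y-c_j)^2\bigr\}.$$
Omitting cells of zero mass, define
$$S(\vartheta)=\sum_{j=0}^Mp_jf_j(b_j/p_j;\vartheta),\qquad V(\theta)=\max_{\vartheta\in\Theta}\{s\theta+\nu^\top d-\lambda G-S(\vartheta)\}.$$
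We write $d_{\mathrm H}$ for the Hausdorff distance between intervals. Unless stated otherwise, $\lesssim$ hides an absolute constant.

**Proposition 4.1 (Dual criterion and global stability).** Suppose Assumptions 2.1, 2.2 and 4.1 hold and $\mathcal T\ne\varnothing$.

(i) The sharp identified set for $\theta_a$ is $\mathcal I$. Moreover, $V\ge0$ and $\mathcal I=\{V=0\}$.

(ii) For every $\theta\in[0,1]$, $\operatorname{dist}(\theta,\mathcal I)\le6\kappa\,\psi_\sigma\{V(\theta)\}$.

(iii) Write $\eta=(\mu,p,b,d,G)$. Let $\eta'$ be the inputs of another nonempty class with the same $c,l,u,H$, and with slack $\sigma'$. Then
$$d_{\mathrm H}(\mathcal I,\mathcal I')\lesssim\kappa\,\psi_{\min(\sigma,\sigma')}(\|\eta-\eta'\|_1).$$

Appendix A.2 contains the proof. Part (i) expresses the sharp interval through $r+2$ variables. Parts (ii) and (iii) need no interior margin and no condition $l_j\le0\le u_j$. They replace the earlier local constant $1/\sigma$ by $1/\sqrt\sigma$. They also show that the square-root instability in Remark A.1 of Tamano (2026) is the worst possible between nonempty classes.

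## 5 Statistical inference

This section estimates $S$ uniformly, inverts the estimated criterion, and gives matching lower bounds.

### 5.1 Confidence intervals

**Assumption 5.1 (Known bounded weights).** We observe $n$ independent and identically distributed records. A known function $\omega$ of the record satisfies $0\le\omega\le\bar\omega$ and $\mathbb E[\omega f(J,Y)]=\mathbb E_Q[f(J,Y)]$ for all bounded measurable $f$.

When $w=1$, this covers samples from $P_a$, with $\omega=1$. It also covers trials with known assignment probabilities bounded away from zero, with $\omega=\omega_a$. In the hybrid case one takes $\omega=\omega_aw$, which requires $e_k$ to be known and bounded away from zero off $B_k$.

Put $n_e=n/\bar\omega$ and $\ell_M=\log(eM)$, and define
$$\rho_{\mathrm{gen}}=\min\Bigl\{1,\sqrt{\frac{M}{n_e\ell_M}}\Bigr\},\qquad \rho_{\mathrm{sgn}}=\min\Bigl\{1,\ \frac1{\sqrt{n_e}}+\frac{M}{n_e\ell_M}\Bigr\}.$$
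Let $\rho=\rho_{\mathrm{sgn}}$ for limits of sign type, and $\rho=\rho_{\mathrm{gen}}$ otherwise.

The estimator converts the cell counts into absolute values of Gaussian variables, and then applies a deconvolution kernel of the kind used by Stefanski and Carroll (1990). Fix a real, smooth, radial function $\chi$ on $\mathbb R^2$, supported in the unit disc, with $\chi(0)=1$. Set $\beta^2=\ell_M/8$, and define the radial Schwartz function $\Lambda$ by
$$\int e^{i\zeta^\top y}\Lambda(y)\,dy=\chi(\zeta/\beta)\,e^{|\zeta|^2/2}.$$
For $v\in\mathbb R^2$, let $\Phi_j(v;\vartheta)=|v|^2f_j(v_1^2/|v|^2;\vartheta)$, with value zero at $v=0$. The procedure has four steps.

1. Draw $N\sim\mathrm{Poisson}(n/2)$ conditionally on $N\le n$. Retain each of the first $N$ records with probability $\omega/\bar\omega$, and replace its outcome by a $\mathrm{Bernoulli}(Y)$ draw. Let $N_{jy}$ count the retained records with $J=j$ and new outcome $y$.
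2. Given the counts, draw independent $U_{jy}\ge0$ such that $U_{jy}^2$ is chi-square with $2N_{jy}+1$ degrees of freedom.
3. Form
$$\tilde S(\vartheta)=\frac1{n_e}\sum_{j=0}^M\{\Phi_j(\cdot;\vartheta)*\Lambda\}(U_{j1},U_{j0}).$$
Let $\hat S$ be the expectation of $\tilde S$ given the records, so that $\hat S$ is not randomized.
4. With $\varepsilon=C_0\{r+\log(e/\alpha)\}\rho$, report
$$\hat{\mathcal I}=\{\theta\in[0,1]:s\theta+\nu^\top d-\lambda G-\hat S(\vartheta)\le\varepsilon\ \text{ for all }\vartheta\in\Theta\}.$$
Report $[0,1]$ instead if this interval is empty or $\rho=1$.

**Theorem 5.1 (Whole-set coverage and endpoint accuracy).** There is an absolute constant $C_0\ge1$ such that the following holds under Assumptions 2.1, 2.2, 4.1 and 5.1, for all $n,M\ge1$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, simultaneously for all $(d,G)$ with $\mathcal T\neq\varnothing$,
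$$\mathcal I\subseteq\hat{\mathcal I},\qquad d_{\mathrm H}(\hat{\mathcal I},\mathcal I)\le12C_0\,\kappa\,\{r+\log(e/\alpha)\}\,\frac{\rho}{\sqrt{\sigma+\rho}}.$$

Appendix A.3 contains the proof. The procedure does not use $\sigma$, and cells may have arbitrarily small or zero mass. A single event controls the entire sensitivity curve, down to the smallest feasible budget. For uncoupled arms, subtracting two intervals of level $1-\alpha/2$ covers the sharp interval for $\theta_1-\theta_0$, and the errors add.

**Remark 5.1 (External and numerical error).** Let $\rho<1$, and suppose $\|\hat d-d\|_1\le\varepsilon_d$ with probability at least $1-\alpha'$. In step 4, use $\hat d$ and the threshold $\varepsilon+\varepsilon_d$, and restrict $\vartheta$ to an $h$-net of $\Theta$ in the maximum norm. With probability at least $1-\alpha-\alpha'$, the result contains $\mathcal I$ and has error at most $6\kappa\psi_\sigma\{2\varepsilon+2\varepsilon_d+(7+G)h\}$.

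### 5.2 Lower bounds

The lower bounds already hold for a binary outcome and a deterministic rule with one visit, where $L_1=J$ and rescue occurs when $L_1\ne0$. The sample then consists of $n$ draws of $(J,Y)$ from $Q$, and $n_e=n$.

**Theorem 5.2 (Minimax lower bounds).** Let $n\ge1$ and $M\ge2$. The following statements hold for every interval estimator $\tilde{\mathcal I}$, randomized or not.

(i) Let $\sigma_0\in[0,1/8]$, and choose either rate $\rho\in\{\rho_{\mathrm{gen}},\rho_{\mathrm{sgn}}\}$. There is a specification, depending only on $n,M,\sigma_0$ and this choice, such that
$$\sup_{Q:\ \mathcal T\ne\varnothing,\ \sigma\ge\sigma_0}\mathbb P_Q\Bigl\{d_{\mathrm H}(\tilde{\mathcal I},\mathcal I)\ge\frac{c_0\,\rho}{\sqrt{\sigma_0+\rho}}\Bigr\}\ge\frac13,$$
where $c_0>0$ is absolute. The specification has $c=l=0$ and $r=\kappa=1$, and is of sign type when $\rho_{\mathrm{sgn}}$ is chosen.

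(ii) For the signed budget with $\Gamma\in(0,1/3]$,
$$\sup_Q\mathbb P_Q\{d_{\mathrm H}(\tilde{\mathcal I},\mathcal I)\ge c_\Gamma\,\rho_{\mathrm{sgn}}\}\ge1/3,$$
where $c_\Gamma>0$ depends only on $\Gamma$.

(iii) For the $\delta$-box with $\delta\in(0,1)$,
$$\sup_Q\mathbb P_Q\{d_{\mathrm H}(\tilde{\mathcal I},\mathcal I)\ge c_\delta\,\rho_{\mathrm{gen}}\}\ge1/3,$$
where $c_\delta>0$ depends only on $\delta$.

Appendix A.4 contains the proof. Part (i) matches Theorem 5.1 in $n$, $M$ and the slack. At fixed $M$, for example, the worst-case rate moves from $n^{-1/2}$ to $n^{-1/4}$ as the slack vanishes.

The signed budget has $\sigma=\Gamma^2$ and the box has $\sigma=1$. Parts (ii) and (iii) therefore show that their minimax rates are exactly $\rho_{\mathrm{sgn}}$ and $\rho_{\mathrm{gen}}$. In both models, uniform consistency is possible if and only if $M=o(n\log n)$. Root-$n$ accuracy is possible if and only if $M=O(\sqrt n\log n)$ for the signed budget, and if and only if $M$ is bounded for the box.

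**Example 5.1 (Failure of the plug-in interval).** Take the signed budget with $\Gamma=0.2$, a binary outcome, and $M=n$ cells with $p_j=1/n$ and $b_j=p_j/2$. The sharp width is $\Gamma$. The fraction of records that are alone in their cell and have $Y=1$ converges in probability to $1/(2e)$. The empirical box forces $t_j=0$ in these cells. By Cauchy–Schwarz, the plug-in width is at most $\Gamma\sqrt{1-1/(2e)}+o_{\mathbb P}(1)$, so it is inconsistent. Theorem 5.1 gives error $O(1/\log n)$.

## 6 Discussion

The first-rescue representation does not depend on protocol adherence, and endpoint accuracy does not require a strictly feasible point. For fixed $r$, $\kappa$ and $\alpha$, the worst-case error is governed by the number of cells, the slack, and whether the effect limits restrict more than signs. Limits of sign type give functions $f_j$ with Lipschitz derivatives. Other limits can create corners, which cause the slower rate.

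The results concern rates. We have not evaluated $C_0$ or run simulations, and with few cells the projection interval of Tamano (2026) is likely to be shorter. Intersecting the two intervals, each at level $1-\alpha/2$, keeps both guarantees. We do not claim optimal dependence on $r$, $\kappa$ or $\alpha$, and particular specifications can be easier than the worst case. Inference with estimated assignment or rescue probabilities is not covered.

## A Omitted proofs

### A.1 Proof of Theorem 3.1

*Part (i).* The first line of (3.1) follows from temporal consistency when $k=K$. For $k<K$ it is iterated expectation, since $X_{k+1}$ contains $X_k$. The second line defines $\tau_k$, and the third conditions on $D_k$. Since $e_k>0$ off $B_k$, the function $v_k$ is determined almost everywhere that it is used. Backward induction determines all the means, and the outcome range gives compatibility.

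Conditioning on $X_k$ gives $\mathbb E_a[w_k\mathbf 1(T>k)]\le\mathbb E_a[w_{k-1}\mathbf 1(T\ge k)]$. Hence these expectations are at most one. We have $m_k=e_kv_k+(1-e_k)(q_k+\tau_k)$ on $B_k$, and $m_k=v_k+(1-e_k)\tau_k$ off $B_k$. Treating the two sets separately yields
$$
\begin{aligned}
\mathbb E_a[w_{k-1}\mathbf 1(T\ge k)m_k(X_k)]={}&\mathbb E_a[w_k\mathbf 1(T>k)m_{k+1}(X_{k+1})]\\
&+\mathbb E_a\bigl[w_{k-1}\mathbf 1(T=k)\{\tau_k(X_k)+Y\mathbf 1(X_k\in B_k)\}\bigr].
\end{aligned}
$$
Summing over $k$ proves (3.2), because $\theta_a=\mathbb E_a[m_1(X_1)]$. The same calculation with $Y\equiv1$ and $\tau=0$ gives $\mathbb E_a[w]=1$.

*Part (ii).* Start from $O^a\sim P_a$. Copy its states up to first rescue, and copy its outcome on $\{T>K\}$. We define the remaining no-rescue variables on $\{T=k\}$ for $k=K,\ldots,1$. At stage $k$ they are already defined on $\{T>k\}$.

If $X_k\notin B_k$ and $\tau_k(X_k)=0$, draw them from their regular conditional law given $X_k$ and $T>k$. Otherwise, fill the later states with fixed points and draw $Y^{a,\mathrm{nr}}\sim\mathrm{Bernoulli}\{y_k(X_k)\}$, which compatibility permits.

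By induction, the mean given $X_k$ and $T>k$ is $v_k$. In both cases the mean given $X_k$ and $T=k$ is therefore $y_k$. The risk-set mean is then $m_k$, which closes the induction. In the first case the two conditional laws coincide, which gives the stated independence.

We join the arms as in Lemma A.1 of Tamano (2026). Draw $W$, and given $W$ independently draw the two completed arms and $A\sim P(A\mid W)$. Then $O^A$ has law $P$, and both assumptions hold. ∎

### A.2 Proof of Proposition 4.1

We first record the regularity of the cell functions.

**Lemma A.1.** Let $\Delta=\|\vartheta-\vartheta'\|_\infty$. On $[0,1]$, the difference $f_j(\cdot;\vartheta)-f_j(\cdot;\vartheta')$ is bounded by $7\Delta$ and is $13\Delta$-Lipschitz. Also $f_j(\cdot;0)=0$. For limits of sign type, $f_j(\cdot;\vartheta)$ has a $4$-Lipschitz derivative.

*Proof.* The case $j=0$ is immediate. Let $g(y)=(s+\nu^\top H_j)y-\lambda(y-c_j)^2$, $y_-=[-q]_j$ and $y_+=[1-q]_j$. Since $g$ is concave,
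$$f_j(q)=sq+g(y_-)+\int_{y_-}^{y_+}\max\{g'(y),0\}\,dy.$$
Thus $f_j$ is Lipschitz, and almost everywhere
$$f_j'=s+y_-'\min\{g'(y_-),0\}+y_+'\max\{g'(y_+),0\}.$$
Here $y_\pm'\in\{0,-1\}$ do not depend on $\vartheta$. Changing $\vartheta$ moves $g$ and $g'$ by at most $6\Delta$ on $[-1,1]$, which gives the two bounds. For limits of sign type, $y_\pm$ are affine on $[0,1]$. The last claim follows because $g'$ is $2$-Lipschitz. ∎

*Part (i).* When $\tau_k=0$ off $B_k$, backward induction reduces compatibility to $0\le q_k+\tau_k\le1$ on $B_k$. Every law in the class therefore has $t\in\mathcal T$, and $\theta_a=\mu+\sum_jt_j$ by (3.2). Conversely, given $t\in\mathcal T$, set $\tau_k=(b_j+t_j)/p_j-q_k$ on each cell of positive mass, and $\tau_k=0$ elsewhere. Theorem 3.1 realizes this sequence, so $\mathcal I$ is sharp.

A nonempty intersection $[l_j,u_j]\cap[-q,1-q]$ has endpoints $[-q]_j$ and $[1-q]_j$. Maximizing cell by cell gives
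$$S(\vartheta)=\max_{t\in\mathcal K}\Bigl\{s\Bigl(\mu+\sum_jt_j\Bigr)+\nu^\top Ht-\lambda F(t)\Bigr\}.\tag{A.1}$$
The expression in braces is continuous, linear in $\vartheta$ and concave in $t$, and both domains are compact and convex. The minimax theorem gives
$$V(\theta)=\min_{t\in\mathcal K}\Bigl\{\Bigl|\theta-\mu-\sum_jt_j\Bigr|+\|Ht-d\|_1+(F(t)-G)_+\Bigr\}.\tag{A.2}$$
This proves the remaining claims.

*Part (ii).* We may assume $V=V(\theta)>0$. Let $t$ attain (A.2), and call the three terms $V_1,V_2,V_3$. Let $t^\circ$ minimize $F$ on $\mathcal K\cap\{Ht=d\}$, so that $F(t^\circ)\le G-\sigma$.

We first restore calibration. Consider the polyhedron of vectors $v$ with $Hv=d-Ht$ such that each $v_j$ is a nonnegative multiple of $t_j^\circ-t_j$. It contains $t^\circ-t$ and contains no line. Hence $t^\circ-t=v+v'$, where $v$ is a convex combination of vertices and $v'$ is a recession direction.

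Each vertex is supported on linearly independent columns, so $\|v\|_1\le\kappa V_2$. Since $v$ and $v'$ obey the same sign constraints, $t'=t+v$ lies coordinatewise between $t$ and $t^\circ$. Thus $t'\in\mathcal K$ and $Ht'=d$. On $\mathcal K$, the function $F$ is $4$-Lipschitz in $\ell^1$. Therefore $F(t')\le G+x$ with $x=4\kappa V$.

We next restore the budget. Put $D^2=\sum_{p_j>0}(t_j'-t_j^\circ)^2/p_j$, so that $\|t'-t^\circ\|_1\le D$ by Cauchy–Schwarz. Let $\gamma=x/\max(\sigma+x,D^2)\in(0,1]$ and $t''=(1-\gamma)t'+\gamma t^\circ$. Since $F$ is quadratic,
$$F(t'')\le G+(1-\gamma)x-\gamma\sigma-\gamma(1-\gamma)D^2\le G.$$
The last step uses $(1-\gamma)x=\gamma\sigma$ if $D^2\le\sigma+x$, and $x=\gamma D^2$ otherwise. So $t''\in\mathcal T$, and $\|t''-t'\|_1\le\gamma D\le\psi_\sigma(x)$. It follows that
$$\operatorname{dist}(\theta,\mathcal I)\le V_1+\kappa V_2+\psi_\sigma(4\kappa V)\le\kappa V+4\kappa\psi_\sigma(V).$$
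If $V\le1$, then $V\le\sqrt2\,\psi_\sigma(V)$, and the claim follows. If $V>1$, then $\psi_\sigma(V)\ge1/\sqrt2$, while the distance is at most one because $\mathcal I\subseteq[0,1]$.

*Part (iii).* By Lemma A.1, $p_jf_j(b_j/p_j;\vartheta)$ is Lipschitz in $(b_j,p_j-b_j)$ with an absolute constant. Hence the two criteria satisfy $|V-V'|\lesssim\|\eta-\eta'\|_1$. Apply part (ii) to the points of each interval. ∎

### A.3 Proof of Theorem 5.1

The case $\rho=1$ is trivial, so let $\rho<1$. In this subsection, $\|\cdot\|_k$ is the $L^k$ norm of a random variable. We show that
$$\Bigl\|\sup_\Theta|\hat S-S|\Bigr\|_k\lesssim k\rho\qquad\text{for all }k\ge4(r+2).\tag{A.3}$$

*Gaussian representation.* Extend the records to an infinite independent sequence and drop the condition $N\le n$. That event has probability at least $1/2$. By Jensen's inequality, it suffices to prove (A.3) for this unconditioned version of $\tilde S$.

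The counts $N_{j1}$ and $N_{j0}$ are now independent Poisson variables with means $n_eb_j/2$ and $n_e(p_j-b_j)/2$. If a count has mean $x^2/2$, the corresponding $U^2$ has Laplace transform
$$\mathbb E e^{-uU^2}=(1+2u)^{-1/2}\exp\{-x^2u/(1+2u)\}.$$
This is the transform of the square of a normal variable with mean $x$ and variance one.

Each $\Phi_j*\Lambda$ is even in both coordinates. As a process in $\vartheta$, $\tilde S$ therefore has the law of
$$\frac1{n_e}\sum_{j=0}^M(\Phi_j*\Lambda)(\xi_j+Z_j),\qquad \xi_j=\Bigl(\sqrt{n_eb_j},\ \sqrt{n_e(p_j-b_j)}\Bigr),$$
where the $Z_j$ are independent standard normal vectors. Note that $\sum_j|\xi_j|^2=n_e$ and $S=n_e^{-1}\sum_j\Phi_j(\xi_j)$.

*Regularity.* In polar coordinates, $\Phi_j(v)=|v|^2f_j(\cos^2\varphi)$. Let $\Psi_j=\Phi_j(\cdot;\vartheta)-\Phi_j(\cdot;\vartheta')$ and $\Delta=\|\vartheta-\vartheta'\|_\infty\le2$. Lemma A.1 gives, almost everywhere,
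$$|\nabla\Phi_j(v)|\lesssim|v|,\qquad|\nabla\Psi_j(v)|\lesssim\Delta|v|.\tag{A.4}$$
For limits of sign type, $\nabla\Phi_j$ is homogeneous of degree one, and it is bounded and Lipschitz on the unit circle. It is then Lipschitz on $\mathbb R^2$ with an absolute constant.

We have $\int\Lambda=1$. Apply Cauchy–Schwarz with the weight $(1+|y|^2)^2$, and then Plancherel's identity. The derivatives of $\chi(\zeta/\beta)e^{|\zeta|^2/2}$ up to order four vanish outside $|\zeta|\le\beta$ and are $\lesssim(1+\beta)^4e^{\beta^2/2}$. Since $e^{\beta^2/2}=(eM)^{1/16}$, we obtain
$$1\le A_M:=\int(1+|y|)\,|\Lambda(y)|\,dy\lesssim(1+\beta)^5e^{\beta^2/2}\lesssim M^{1/8}.\tag{A.5}$$

*Bias.* Convolving $\Lambda$ with the standard normal density gives the kernel $\Lambda_0$ with Fourier transform $\chi(\zeta/\beta)$. It is even, integrates to one, and satisfies $\int|y|^i|\Lambda_0|\lesssim\beta^{-i}$ for $i=1,2$. The bias of summand $j$ is
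$$\int\{\Phi_j(\xi_j-y)-\Phi_j(\xi_j)\}\Lambda_0(y)\,dy.$$
By (A.4), its size is $\lesssim|\xi_j|/\beta+\beta^{-2}$. For limits of sign type, the linear Taylor term integrates to zero and the size is $\lesssim\beta^{-2}$. Since $\sum_j|\xi_j|\le\sqrt{(M+1)n_e}$, both cases give $\sup_\Theta|\mathbb E\tilde S-S|\lesssim\rho$.

*Increments.* For general limits, (A.4) gives
$$|\nabla(\Psi_j*\Lambda)(v)|\lesssim\Delta^{1/2}A_M(1+|v|).\tag{A.6}$$
For limits of sign type, we also have
$$|\nabla\Psi_j(v-y)-\nabla\Psi_j(v)|\lesssim\min\{|y|,\ \Delta(|v|+|y|)\}\lesssim\Delta^{1/2}(1+|y|)(1+|v|)^{1/2}.$$
Using $\int\Lambda=1$, we get
$$|\nabla(\Psi_j*\Lambda)(v)|\lesssim\Delta|v|+\Delta^{1/2}A_M(1+|v|)^{1/2}\lesssim\Delta^{1/2}(|v|+A_M^2).\tag{A.7}$$

We use the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2). For a standard normal vector $Z$ of any dimension, a locally Lipschitz integrable function $g$, and $k\ge2$, it gives
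$$\|g(Z)-\mathbb Eg(Z)\|_k\lesssim\sqrt k\,\bigl\||\nabla g(Z)|\bigr\|_k.$$
The stacked vector satisfies $\||\xi+Z|\|_k\lesssim\sqrt{n_e}+\sqrt{kM}$. Put $\mathbb G=\tilde S-\mathbb E\tilde S$. By (A.5)–(A.7),
$$\|\mathbb G(\vartheta)-\mathbb G(\vartheta')\|_k\lesssim k\Delta^{1/2}\times\begin{cases}M^{1/8}n_e^{-1/2}+M^{5/8}/n_e,&\text{general limits},\\ n_e^{-1/2}+M^{3/4}/n_e,&\text{sign type}.\end{cases}$$
In each case the last factor is $\lesssim\rho$.

*Chaining.* The process $\mathbb G$ is continuous and $\mathbb G(0)=0$. At most $(3\cdot2^i)^{r+2}$ points of $\Theta$ have coordinates in $2^{-i}\mathbb Z$. Link each to a point of the previous level within distance $2^{1-i}$, and link level zero to the origin. The maximum of $\mathsf m$ variables has $L^k$ norm at most $\mathsf m^{1/k}$ times their largest norm. For $k\ge4(r+2)$, this gives
$$\Bigl\|\sup_\Theta|\mathbb G|\Bigr\|_k\lesssim k\rho\sum_{i\ge0}(3\cdot2^i)^{1/4}2^{-i/2}\lesssim k\rho.$$
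Together with the bias bound, this proves (A.3).

*Inversion.* Take $k=4(r+2)+\log(1/\alpha)$. For a large absolute $C_0$, Markov's inequality gives $\sup_\Theta|\hat S-S|\le\varepsilon$ with probability at least $1-e^{-k}\ge1-\alpha$. This event does not involve $(d,G)$. On it,
$$\{V=0\}\subseteq\hat{\mathcal I}\subseteq\{V\le2\varepsilon\},$$
and Proposition 4.1 completes the proof.

For Remark 5.1, using $\hat d$ changes the criterion by at most $\varepsilon_d$. By (A.1), the function maximized in the definition of $V$ is $(7+G)$-Lipschitz in $\vartheta$. Hence the same inclusions hold with $2\varepsilon$ replaced by $2\varepsilon+2\varepsilon_d+(7+G)h$. ∎

### A.4 Proof of Theorem 5.2

We first construct two priors with matching moments from the Jackson kernel.

**Lemma A.2.** There is an absolute $c_1>0$ with the following property. Let $L\ge2$ be an integer, let $x\ge0$, and put $h=c_1(\sqrt{x/L}+1/L)$. There are finitely supported laws $\pi_0,\pi_1$ on $[x,\infty)$ and a point $z_*\ge x$, with $z_*=0$ if $x=0$, such that:

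(a) The laws have the same mean, and their Poisson mixtures are within $2^{-L}$ in total variation.

(b) We have $\pi_0\{z_*\}\ge1/4$. The interval $(z_*-h,z_*+h)$ contains no other atom of $\pi_0$ and no atom of $\pi_1$.

(c) Under either law,
$$z_*+h+\mathbb Ez\lesssim x+1/L,\qquad\operatorname{Var}z\lesssim(x+1)/L\lesssim Lh^2,\qquad\mathbb E(z_*-z)_+^2\lesssim h^2.$$

*Proof.* Let $R=(L+\sqrt{Lx})/6$ and $z(\varphi)=x+R\sin^2(\varphi/2)$. Let $\varphi_*\le\pi/2$ be the least multiple of $\pi/(2L)$ that is at least $\min(1,\sqrt{x/L})$, and set $z_*=z(\varphi_*)$. Considering $x\le L$ and $x\ge L$ separately gives
$$R(\varphi_*+1/L)\asymp\sqrt{Lx}+1.\tag{A.8}$$

Put $\mathcal D(\varphi)=\sin(L\varphi/2)/\sin(\varphi/2)$. The function $\mathcal D^2$ has mean $L$ over the circle. The trigonometric polynomial $\mathcal D^4$ has degree $2L-2$ and mean $(2L^3+L)/3$.

Consider two grids of $4L$ points on the circle: the multiples of $\pi/(2L)$, and their translates by $\pi/(4L)$. Averaging over either grid integrates trigonometric polynomials of degree below $4L$ exactly. Give each grid point $\varphi$ the mass
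$$\frac{3\,\mathcal D^4(\varphi-\varphi_*)}{4L(2L^3+L)},$$
and let $\pi_0$ and $\pi_1$ be the resulting laws of $z(\varphi)$. They are probability laws, their moments agree up to order $2L+1$, and $\pi_0\{z_*\}\ge1/4$.

For (a), let $P_z$ be the Poisson mass function and $y=x+R$. Then
$$\sum_iP_z(i)P_{z'}(i)/P_y(i)=\exp\{(z-y)(z'-y)/y\},\qquad R^2/y\le L/3.$$
By Cauchy–Schwarz and expansion of the exponential, the total variation distance satisfies
$$4\,\mathrm{TV}^2\le\sum_{i\ge2L}\frac{\{\int(z-y)^i\,d(\pi_0-\pi_1)\}^2}{i!\,y^i}\le\sum_{i\ge2L}\frac{(L/3)^i}{i!}\le\sum_{i\ge2L}(e/6)^i\le2\cdot4^{-L}.$$

For (b), use
$$z(\varphi)-z_*=R\sin\frac{\varphi-\varphi_*}2\,\sin\frac{\varphi+\varphi_*}2.$$
Both grids are symmetric, so every atom arises from a grid point in $[0,\pi]$. Any such point other than $\varphi_*$ is at least $\pi/(4L)$ from $\varphi_*$. The two sines then have sizes $\gtrsim1/L$ and $\gtrsim\varphi_*+1/L$. Now (A.8) gives (b) for a small $c_1$.

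For (c), put $\varsigma=|\sin\{(\varphi-\varphi_*)/2\}|$. Exact integration gives $\mathbb E\varsigma^2\le3/(2L^2)$ and $\mathbb E\varsigma^4\le3/(2L^3)$. The product formula gives
$$|z-z_*|\le R\varsigma(\varsigma+\varphi_*),\qquad(z_*-z)_+\le R\varsigma\varphi_*,$$
the latter because $z<z_*$ forces $|\varphi|<\varphi_*$ for $\varphi\in[-\pi,\pi]$. By (A.8), we obtain $\mathbb E|z-z_*|\lesssim h$ and $\mathbb E(z_*-z)_+^2\lesssim h^2$. Similarly, $\mathbb E(z-z_*)^2\lesssim R^2/L^3+h^2\lesssim(x+1)/L$. Finally, $z_*\le x+R\varphi_*^2\lesssim x+1/L$ and $h\lesssim x+1/L$. ∎

*Proof of Theorem 5.2.* We will fix a small constant $\gamma$ and a large integer $M_0$. Implied constants do not depend on them unless this is stated. In parts (ii) and (iii), all constants may depend on $\Gamma$ or $\delta$.

*Step 1: a family of laws.* Let $M'$ be the largest integer in $[M_0,M-2]$ with $M'/\ell_{M'}\le\gamma^2n$. The case in which there is none is handled in Step 4. Set $n'=100n$ and $L=\lceil\log_2(100M')\rceil$. Then $L\asymp\ell_{M'}$ and $M'/L\le\gamma^2n$.

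For $z=(z_3,\ldots,z_{M'+2})$, let $Q_z$ put mass $1/4$ on each of $(J,Y)=(1,0)$ and $(2,0)$. For $3\le j\le M'+2$, it puts mass $a'/n'$ on $(j,1)$ and mass $z_j/n'$ on $(j,0)$. The remaining mass goes to $(0,0)$. This defines a law whenever
$$\Sigma_0:=\sum_j(a'+z_j)/n'\le1/16.$$
Under hypothesis $i\in\{0,1\}$, the $z_j$ are independent with the law $\pi_i$ of Lemma A.2. Write $g=M'h/n'$. We use two choices of parameters.

*Sign case.* Take $x=0$ and $a'=h$. Each $z_j$ is zero or at least $h$, so each of these cells has outcome mean one or at most $1/2$. The cells of the second kind have total mass
$$\Sigma_+=\sum_j\{z_j+\min(z_j,h)\}/n'.$$
Its two prior means differ by $g\,\pi_0\{0\}\asymp g$.

*General case.* Take $x=\gamma n/M'$. Then $xL\ge1/\gamma$, so $h/x\lesssim\sqrt\gamma$. The second difference of $a\mapsto(a-z)_+$ at $z_*$ with step $h$ is $(h-|z-z_*|)_+$. By (b), some $a\in\{z_*-h,z_*,z_*+h\}$ satisfies
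$$\Bigl|\int(a-z)_+\,d(\pi_0-\pi_1)\Bigr|\ge h/16.$$
For small $\gamma$ we have $a>0$. Set $a'=a(1-\delta)/\delta$, with $\delta=1/2$ in part (i), and define
$$\Sigma_1=\frac1{n'}\sum_j(a-z_j)_+,\qquad\Sigma_2=\frac1{n'}\sum_j\frac{(a-z_j)_+^2}{a+z_j}.$$
By (c), $\mathbb E(a-z)_+^2\lesssim h^2$. Hence the prior means of $\Sigma_1$ differ by $\asymp g$, and $\mathbb E\Sigma_2\lesssim gh/x\lesssim g\sqrt\gamma$.

In both cases, $\mathbb E\Sigma_0$ is the same under the two hypotheses, and (c) gives
$$g+\mathbb E\Sigma_0\lesssim\gamma,\qquad\operatorname{Var}\Bigl(\sum_jz_j\Bigr)\lesssim\gamma n.\tag{A.9}$$
The sums $\Sigma_0,\Sigma_+,\Sigma_1$ have Lipschitz summands, so their standard deviations are $\lesssim g\sqrt{L/M'}$. By the inequalities of Chebyshev and Markov, hypothesis $i$ gives probability at least $0.99$ to an event $E_i$ with the following properties. On $E_i$, we have $\Sigma_0\le1/16$. Moreover, $\Sigma_2$ and the deviations of the other relevant sums from their means are
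$$\lesssim g\bigl(\sqrt\gamma+\sqrt{L/M'}\bigr).\tag{A.10}$$
The choice of $\gamma$ and $M_0$ makes (A.10) an arbitrarily small fraction of $g$.

*Step 2: the hypotheses cannot be distinguished.* Suppose a test based on $n$ draws errs with probability below $1/3$ under every $Q_z$ with $z\in E_i$, for $i=0,1$. A Poisson sample of mean size $n'$ has fewer than $n$ records with probability at most $0.011$. We thus obtain a test based on independent Poisson counts, with error below $1/3+0.011$.

Replace the count at $(0,0)$ by an independent Poisson variable with mean $n'(1/2-\mathbb E\Sigma_0)\ge n'/4$. Poisson laws with means $y$ and $y'$ are within $|\sqrt y-\sqrt{y'}|$ in total variation. By (A.9), the replacement costs $\lesssim\sqrt\gamma$ on average, which we make at most $0.01$.

After allowing for the complement of $E_i$, each prior-averaged error is below $0.37$. By (a), however, the two laws of the modified counts are within $M'2^{-L}\le0.01$ in total variation. The two errors must then sum to at least $0.99$, a contradiction.

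*Step 3: separated functionals.* For the signed budget, use the sign case. Cells with outcome mean one have $t_j=0$. The other cells allow the common effect $\Gamma/\sqrt{1/2+\Sigma_+}\le1/2$. By Cauchy–Schwarz, the sharp width is
$$\Gamma\sqrt{1/2+\Sigma_+}.\tag{A.11}$$
For the $\delta$-box, use the general case. The sharp width is
$$\sum_{j\ge1}\min(\delta p_j,p_j-b_j)=\delta(1/2+\Sigma_0)-(1-\delta)\Sigma_1.\tag{A.12}$$

For part (i), take $c=l=0$ and $u_1=u_2=1$, with the calibration $\sum_{j\ge2}t_j=d$. Then $r=\kappa=1$. Let $G_{\min}$ be the minimum of $F$ on $\mathcal K\cap\{Ht=d\}$.

In the sign case, set $u_j=1$ for all $j$ and $d=1/8$. The common effect $d/(1/4+\Sigma_+)\le1/2$ is feasible in the calibrated cells with outcome mean below one. Hence
$$G_{\min}=d^2/(1/4+\Sigma_+).\tag{A.13}$$

In the general case, set $u_j=1/2$ for $j\ge3$ and $d=1/4$. Put each $t_j$ with $3\le j\le M'+2$ at its upper limit $\{a+z_j-(a-z_j)_+\}/(2n')$. Calibration then gives $t_2/p_2\in[7/8,1]$, whereas $t_j/p_j\le1/2$ in those cells. Moving any contribution to cell 2 increases the convex function $F$, so this allocation is optimal. Hence
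$$G_{\min}=(1/2-\Sigma_0+\Sigma_1)^2+(\Sigma_0-2\Sigma_1+\Sigma_2)/4.\tag{A.14}$$
Its derivative in $\Sigma_1$ lies in $[3/8,1/2]$ when $0\le\Sigma_1\le\Sigma_0\le1/16$.

Let $\mathsf W$ be any of (A.11)–(A.14). Let $\mathsf W_i$ be its value at the prior means under hypothesis $i$, with $\Sigma_2$ set to zero. Step 1 and (A.10) give, for small $\gamma$ and large $M_0$,
$$\Delta:=|\mathsf W_1-\mathsf W_0|\asymp g,\qquad\Delta\le1/12,\qquad|\mathsf W-\mathsf W_i|\le\Delta/4\ \text{ on }E_i.\tag{A.15}$$

*Step 4: the size of the separation.* We now fix $\gamma$ and $M_0$, and let implied constants depend on them. The sequence $i/\ell_i$ increases and at most doubles at each step. Hence $M'/(n\ell_{M'})\gtrsim\min\{1,M/(n\ell_M)\}$. It follows that $g\gtrsim\min\{1,M/(n\ell_M)\}$ in the sign case, and $g\gtrsim\rho_{\mathrm{gen}}$ in the general case.

There is also a two-point construction with $g=n^{-1/2}/100$. Use only cells 1 and 2, with $Y=0$, $p_1=1/4$ and $p_2\in\{1/4,1/4+g\}$. The two laws have chi-square divergence $6g^2$. By Pinsker's inequality, their samples are within $0.02$ in total variation, so the conclusion of Step 2 holds. The functionals become $\Gamma\sqrt{1/4+p_2}$, $\delta(1/4+p_2)$ and $d^2/p_2$, so (A.15) holds as well.

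If $M'$ does not exist, then $M$ or $n$ is bounded, and $\rho\lesssim n^{-1/2}$. In every case, one of the two constructions therefore has $\Delta\gtrsim\rho$.

*Step 5: conclusion.* Suppose the sharp widths under the two hypotheses are separated by a gap $\epsilon$. An interval with Hausdorff error below $\epsilon/4$ identifies the hypothesis through its width. By Step 2, every estimator therefore has error at least $\epsilon/4$ with probability at least $1/3$ under one of the laws. For (A.11) and (A.12), we may take $\epsilon=\Delta/2$. This proves (ii) and (iii).

For (i), label the hypotheses so that $\mathsf W_0<\mathsf W_1$, and set $G=\mathsf W_1+\Delta/4+\sigma_0$. The slack lies in $[\sigma_0,\sigma_0+\Delta/2]$ on $E_1$, and in $[\sigma_0+\Delta,\sigma_0+3\Delta/2]$ on $E_0$. All these classes are nonempty, with $\sigma_0\le\sigma\le1/4$.

The target is $\mu+d+t_1$, where $0\le t_1\le1/4$ and $4t_1^2\le\sigma$. The sharp width is thus $\sqrt\sigma/2$, and the gap is
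$$\epsilon=\tfrac12\Bigl(\sqrt{\sigma_0+\Delta}-\sqrt{\sigma_0+\Delta/2}\Bigr)\ge\tfrac18\psi_{\sigma_0}(\Delta)\gtrsim\psi_{\sigma_0}(\rho).\qquad∎$$
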